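\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\var}{\mathbb{V}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\tp}{\widetilde{\mathbb{P}}}
\newcommand{\te}{\widetilde{\mathbb{E}}}

\title{Student's $t$ is the exact minimax tail for a mean with bounded variance, for even sample sizes at high confidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\subsection*{Abstract}

Let $X_1,\ldots,X_n$ be iid with unknown mean $\mu$ and variance at most a known $\sigma^2$. There is an absolute constant $K$ such that for even $n$ and $K\le t\le \sqrt n/K$,
\[
\inf_{\hat\mu}\ \sup\ \max\Big\{\prob\Big(\hat\mu>\mu+\frac{t\sigma}{\sqrt n}\Big),\ \prob\Big(\hat\mu<\mu-\frac{t\sigma}{\sqrt n}\Big)\Big\}=\prob(T_n\ge t).
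\]
Here the supremum is over all such distributions, and $T_n$ has Student's distribution with $n$ degrees of freedom. The infimum is attained by an $M$-estimator smoothed with one bounded noise variable whose width is drawn from the data. No deterministic estimator attains it. In this range, the formula gives the number of samples required to within one. The constant $K$ is not computed, but some lower limit on $t$ is shown to be necessary.

\section{Introduction}

Many randomized algorithms end by estimating a mean from independent draws, and often a bound on the variance is all that can be proved about those draws. The running time is then set by a tail inequality. M.~Huber (2019, 2021) improved several such inequalities by smoothing, that is, by adding uniform noise.

This work finds the best possible tail inequality for that estimation problem, for even sample sizes and a wide range of high confidence levels. The worst case is discrete, and the optimum cannot be reached without randomization.

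\subsection{A typical problem}

\begin{quote}
Given 100 independent draws from a distribution with variance at most 1, estimate the mean so that being too high by more than $0.3$ and being too low by more than $0.3$ are both unlikely.
\end{quote}

With normal data, the sample average makes each error with probability $0.135\%$. For general data, the one-sided Chebyshev inequality promises only $10\%$. The $M$-estimator of Catoni (2012) exceeds a margin $\epsilon$ on a given side with probability at most $\exp(-n\epsilon^2/[2(\sigma^2+\epsilon^2)])$, which here is $1.6\%$. That is a Chernoff bound, so the following result of M.~Huber (2019) applies to it.

\begin{lemma}
If $U\sim\textsf{Unif}([-1,1])$ is independent of $S$, then $\prob(S+U\ge0)\le \mean[e^S]/2$.
\end{lemma}

Adding $U$ to Catoni's estimating equation therefore gives $0.81\%$, still six times the normal value.

Earlier optimality results concern the leading term. At error probability $\delta$, Catoni's margin is $(1+o(1))\sigma\sqrt{2\ln(1/\delta)/n}$ as $\delta\to0$ and $\ln(1/\delta)/n\to0$, and normal data show that the 2 cannot be lowered. M.~Huber (2017) obtained this constant for relative error, and Lee and Valiant (2020) obtained it without knowledge of $\sigma$. Van Parys and Zwart (2026) treat general moment classes by convex analysis. For bounded variance at fixed confidence, their bounds also match in the leading constant as $\delta\to0$. Ramdas and Martinez-Taboada (2026) give valid confidence sets whose width approaches the normal width at a fixed distribution, which is a different question from the worst case.

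An exact finite sample solution is known for location in a contaminated normal model (P.~J.~Huber 1968), and the criterion used there is adopted here. Put $\epsilon=t\sigma/\sqrt n$. The \emph{risk} of a possibly randomized estimator $\hat\mu$ is
\[
\sup\ \max\{\prob(\hat\mu>\mu+\epsilon),\ \prob(\hat\mu<\mu-\epsilon)\},
\]
where the supremum is over all distributions with variance at most $\sigma^2$. The estimator may depend on $n$, $t$, and $\sigma$. Let $\alpha_n(t)$ be the infimum of the risk. There are two natural questions.

\begin{enumerate}
\item What is $\alpha_n(t)$?
\item Does an optimal estimator need added randomness?
\end{enumerate}

Write $T_n$ for a Student random variable with $n$ (not $n-1$) degrees of freedom. The first theorem collects the lower bounds.

\begin{thm}
Let $n$ be even and $t>0$. Then $\alpha_n(t)\ge\prob(T_n\ge t)$, and the inequality is strict when $t\le1/4$. Every deterministic estimator has risk strictly greater than $\prob(T_n\ge t)$.
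\end{thm}

The main result is that this bound is attained.

\begin{thm}
There is an absolute constant $K$ such that for even $n$ and $K\le t\le\sqrt n/K$, the estimator of Section~3.1 has risk $\prob(T_n\ge t)$. Hence in this range
\[
\alpha_n(t)=\prob(T_n\ge t).
\]
\end{thm}

\begin{thm}
There is an absolute constant $\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$ and $0<\epsilon\le\sigma/K$, and let $n_0$ be the least even $n$ with $\prob(T_n\ge\epsilon\sqrt n/\sigma)\le\delta$. Then the least sample size that allows risk at most $\delta$ at margin $\epsilon$ is $n_0-1$ or $n_0$.
\end{thm}

So in this range, the exact cost of giving up normality is to replace the normal quantile by the Student quantile. The same estimator satisfies $\prob(|\hat\mu-\mu|>\epsilon)\le\prob(|T_n|\ge t)$, although exact optimality is claimed only for the risk defined above. In the opening problem, Theorem~1 rules out any guarantee below $\prob(T_{100}\ge3)\approx0.17\%$. Since $K$ is not computed, Theorem~2 is not claimed for those particular numbers.

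Several ingredients have earlier sources. Two-point laws minimize Hellinger distance for given means and variances (Nishiyama 2020). The score function below is a small modification of the cubic of Catoni and Giulini (2017). M.~Huber (2021) handled integer valued variables by spreading each atom over one lattice cell. Here the cell width is unknown, so it is sampled from the data. The sampling weights are squared differences, as in the zero bias construction of Goldstein and Reinert (1997).

\section{Proof of Theorem 1}

For the rest of the paper, set
\[
r=\sqrt{\sigma^2+\epsilon^2},\qquad a=\epsilon/r=t/\sqrt{n+t^2}.
\]
Let $\beta(a)$ be the probability that a majority vote among $n$ independent signs of mean $-a$ is positive, with ties settled by a fair coin.

\begin{lemma}
For even $n$,
\[
\beta(a)=c_n\int_a^1(1-x^2)^{n/2-1}\,dx=\prob(T_n\ge t),\qquad\text{where } \frac1{c_n}=\int_{-1}^1(1-x^2)^{n/2-1}\,dx.
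\]
\end{lemma}

\begin{proof}
Deleting a random vote settles ties fairly and preserves strict majorities. So $\beta(a)$ is the chance that the median of $n-1$ independent uniforms on $[-1,1]$ exceeds $a$. This is the first equality. The substitution $y=\sqrt n\,x/\sqrt{1-x^2}$ gives the second.
\end{proof}

\begin{proof}[Proof of Theorem 1]
For $\epsilon'>\epsilon$, take the two laws on $\pm\sqrt{\sigma^2+\epsilon'^2}$ with means $\pm\epsilon'$. Both have variance $\sigma^2$. The event $\{\hat\mu\ge0\}$ is a test between them, and each of its error probabilities is at most the risk. By the Neyman--Pearson lemma, majority vote minimizes the average of these probabilities. Letting $\epsilon'\downarrow\epsilon$ gives $\alpha_n(t)\ge\beta(a)$.

From here on scale so that $r=1$. For strictness, give the law with mean $\pm a$ a small mass $p$ at $\pm1/a$. Put its remaining mass on the two square roots of $(1-p/a^2)/(1-p)$, so that the second moment is 1. The least average error is now
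\[
(1-p)^n\,\beta\Big(a\sqrt{(1-p/a^2)/(1-p)}\Big),
\]
and this bounds $\alpha_n(t)$ from below by the same limit $\epsilon'\downarrow\epsilon$. Its derivative at $p=0$ is
\[
\frac{c_n(1-a^2)^{n/2}}{2a}-n\beta(a)\ \ge\ \frac n2\Big(\frac{e^{-t^2/2}}{t\sqrt{4\pi}}-1\Big),
\]
since $c_n\ge\sqrt{n/(4\pi)}$ and $\beta(a)\le1/2$. This is positive for $t\le1/4$.

Last, suppose a deterministic estimator has risk at most $\beta(a)$. For small $x>0$, the laws on $\{-1+x,1\}$ with means $\pm(a+x^2)$ have variance below $1-a^2$. On this support, $\{\hat\mu\ge0\}$ is a set of sign patterns. There are finitely many such sets, so one set $\mathcal A$ occurs along a sequence $x\to0$. In the limit, both error probabilities of $\mathcal A$ are at most $\beta(a)$. By the equality case of the Neyman--Pearson lemma, $\mathcal A$ consists of the positive majorities and exactly half of the ties. But under the law with mean $a+x^2$, a negative sign has probability $(1-a-x^2)/(2-x)>(1-a)/2$. So $\mathcal A$ errs with probability greater than $\beta(a)$, a contradiction.
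\end{proof}

\section{Proof of Theorem 2}

Put $m=na^2$, $h=\operatorname{artanh}a$, and $\beta=\beta(a)$. The hypothesis gives $a\le1/K$ and $m\ge K^2/2$. Every statement in this section is made for sufficiently large $K$. The letters $c,C$ denote positive absolute constants, and $A\lesssim B$ means $A\le CB$. Write $A\asymp B$ when $A\lesssim B\lesssim A$. A term $o(1)$ tends to 0 as $K\to\infty$, uniformly in $n$, $t$, and the distribution.

Throughout, $z=1+iu$ with $u$ real. An integral written without a differential is taken with respect to $du/(2\pi)$.

\subsection{The estimator}

Let $I_*=[-\pi/(2h),\pi/(2h)]$ and $g(\omega)=\omega\coth\omega$. The function $g$ is even and analytic for $|\omega|<\pi$. The moment generating function of $h$ times a sign of mean $-a$ is
\[
\phi_*(z)=\cosh hz-a\sinh hz=\sqrt{1-a^2}\,\cos hu .
\]
Since $n$ is even, a sum of $n$ such variables lies in $2h\mathbb Z$. Expanding $\coth hz=1+2\sum_{j\ge1}e^{-2hjz}$ then shows that
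\begin{equation}\label{beta}
\beta=\int_{I_*}\phi_*^n\,h\coth hz=(1+o(1))\frac{M_*}{\sqrt{2\pi m}},\qquad M_*=(1-a^2)^{n/2}.
\end{equation}
Define the real number $\lambda$ by
\begin{equation}\label{tune}
\int_{I_*}\phi_*^n\,\big(\lambda g(hz)-h\big)=0 .
\end{equation}
Under the weight $\cos^n hu$, the variable $u$ has mean 0 and second moment $O(1/m)$. Taylor's theorem gives $h/\lambda=g(h)+O(a^2/m)$, and $g(h)=h/a$. Therefore
\begin{equation}\label{lam}
\lambda=a+O(a^3/m),\qquad h-\lambda=(1/3+o(1))a^3 .
\end{equation}
Set
\[
\psi(y)=hy-\tfrac12(h-\lambda)\,y(y^2-1)\qquad\text{for }|y|\le1/a,
\]
and extend $\psi$ continuously by constants. Then $\psi(\pm1)=\pm h$ and $\psi'(\pm1)=\lambda$. As a polynomial in $x=ay$, the cubic tends to $x-x^3/6$. In particular $\psi$ is odd, $|\psi|\le1$, and $0\le\psi'\lesssim a$.

Let $W$ be independent of everything else, with density $1-|x|+\sin(2\pi|x|)/(2\pi)$ on $[-1,1]$. Write $F$ for its cdf. Direct integration gives
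\begin{equation}\label{L}
L(\omega)=\mean[e^{\omega W}]=\frac{4\sinh^2(\omega/2)}{\omega^2}\cdot\frac{4\pi^2}{4\pi^2+\omega^2}.
\end{equation}
The estimate is computed as follows.

\begin{enumerate}
\item With $k=\lfloor n/4\rfloor$, let $d_j=\min(|X_{2j-1}-X_{2j}|/r,\,1/a)$ for $j\le k$.
\item If at least $k/4$ of the $d_j$ lie in $[1,3]$, keep only those. Otherwise keep all of them. Let $Q$ be the sum of the squares of those kept.
\item If $Q<k/8$, set $D=2$. Otherwise let $D$ be one of the kept $d_j$, chosen with probability $d_j^2/Q$.
\item Put $N=\lambda DW$. Return the midpoint $\hat\mu$ of the set of $\theta$ that solve
\[
\sum_{i=1}^n\psi\Big(\frac{X_i-\theta}{r}\Big)+N=0 .
\]
\end{enumerate}

The left side is continuous and nonincreasing in $\theta$, and $|N|\le2$. So the solutions form a nonempty compact interval.

Let $Y_i=(X_i-\mu-\epsilon)/r$, $\xi_i=\psi(Y_i)$, and $S=\sum_i\xi_i$. Indices are dropped for a generic term, and primes denote an independent copy. Then $\mean[Y]=-a$ and $\mean[Y^2]\le1$. If $\hat\mu>\mu+\epsilon$, then $S+N\ge0$. The other tail follows on replacing $X_i$ by $-X_i$. In view of Theorem~1, it is enough to show that
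\begin{equation}\label{goal}
\prob(S+N\ge0)\le\beta .
\end{equation}
Equality holds when $Y=\pm1$, so near that law the error terms must vanish at least as fast as the gains. There are four steps.

\begin{enumerate}
\item[1)] A Chernoff bound handles laws that are far from the two-point law.
\item[2)] For the remaining laws, the low frequencies in the Fourier inversion formula are estimated.
\item[3)] The noise makes the high frequencies negligible, unless $\xi$ is very close to a lattice of span about $2h$.
\item[4)] Close to such a lattice, the frequencies sum to a periodic function that is essentially largest at a tie.
\end{enumerate}

\subsection{The moment generating function}

Let $\rho(y)=a^2(y^2-1)^2$ for $|y|\le1/a$, and $\rho(y)=y^2$ otherwise. The distance from the two-point law is measured by
\[
\kappa=\mean[\rho(Y)]+1-\mean[Y^2]\lesssim1 .
\]
Let $s\in\{-1,1\}$ be the sign of $Y$, and define
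\[
\tau=\sqrt{\kappa+a^2},\quad b=\min(|Y-s|,1/a),\quad V=Y(Y^2-1)\ind(|Y|\le1/a),\quad\gamma=\mean[V].
\]
The definitions, with Cauchy--Schwarz for the first item, give
\begin{equation}\label{mom}
|\gamma|\le\sqrt\kappa/a,\qquad \mean[b^2+b^4]\lesssim\kappa/a^2,\qquad|\xi-hs|\lesssim ab,\qquad\mean[(\xi-hY)^2]\lesssim a^2\kappa .
\end{equation}

\begin{lemma}\label{expand}
Let $\phi(z)=\mean[e^{z\xi}]$ and $\Lambda(z)=(\lambda z\cosh hz-\sinh hz)/2$. Write $\phi=\phi_*+\gamma\Lambda+\Theta$. Then
\begin{gather*}
|\Lambda(1)|\lesssim a^3/m,\qquad|\Lambda'(1)|\lesssim a^3,\qquad|\Lambda''(z)|\lesssim a^3|z|,\\
|\Theta(z)|+|\Theta'(z)|\lesssim a^2\kappa|z|^4,\qquad\Theta(1)\le-ca^2\kappa .
\end{gather*}
\end{lemma}

\begin{proof}
The bounds on $\Lambda$ follow from \eqref{lam}. For $\Theta$, allow $z$ to range over the strip $0\le\operatorname{Re}z\le2$, and define $E_z$ by
\[
e^{z\psi(y)}=\cosh hz+y\sinh hz+\tfrac12\lambda z\sinh(hz)\,(y^2-1)+\Lambda(z)\,y(y^2-1)\ind(|y|\le1/a)+E_z(y).
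\]
Taking expectations,
\[
\Theta(z)=\mean[E_z(Y)]-\tfrac12\lambda z\sinh(hz)\,(1-\mean[Y^2]).
\]
It suffices to show $|E_z|\lesssim(1+|z|)^4a^2\rho$ and $E_1\le-ca^2\rho$, since Cauchy's estimate then bounds $\Theta'$.

Put $x=ay$, and first let $|x|\le1$. The cubic above agrees with $e^{z\psi(y)}$ and its derivative at $y=\pm1$. So $E_z(y)$ is $a^4(y^2-1)^2$ times the divided difference of $e^{z\psi(\cdot/a)}$ at $-a,-a,a,a,x$. This divided difference is $O((1+|z|)^4)$. At $z=1$ it converges uniformly to
\[
x^{-4}\big(e^{x-x^3/6}-1-x-x^2/2\big).
\]
The limit is continuous and equals $-1/8$ at 0. It is negative on the rest of $[-1,1]$, because $\ln(1+x+x^2/2)-x+x^3/6$ has derivative $x^3(2+x)/(4+4x+2x^2)$.

For $|x|>1$, each term of $E_z$ is $O((1+|z|)^2x^2)$. Also, for $\pm x>1$,
\[
E_1(y)=e^{\pm5/6}-1-x-x^2/2+o(1)x^2\le-cx^2,
\]
as $e^{5/6}<5/2$ and $e^{-5/6}<1/2$.
\end{proof}

Let $\tp$ be the tilted law under which the $Y_i$ are iid with density $e^{\xi}/\phi(1)$ relative to $\prob$. The rules for drawing $D$ and $W$ are unchanged. Since $|\xi|\le1$ and $\phi(1)=1+o(1)$, a nonnegative function of one or two observations has comparable expectations under the two laws. Set
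\[
M=\phi(1)^n,\qquad f(u)=\te[e^{iu\xi}]=\frac{\phi(z)}{\phi(1)},\qquad R(u)=n(1-|f(u)|^2)=2n\,\te\Big[\sin^2\frac{u(\xi-\xi')}2\Big].
\]

\begin{lemma}\label{far}
There is a constant $C$ such that \eqref{goal} holds when $m\kappa\ge C$. When $m\kappa<C$, the following are true.
\begin{enumerate}
\item[(a)] For each fixed $c'>0$, the integral of $e^{-c'R}$ over any interval of length $1/\tau$ is $O(m^{-1/2})$.
\item[(b)] Under $\tp$, a sum of $n/2$ of the $\xi_i$ lies in a given interval of length $\ell\ge\tau$ with probability $O(\ell/\sqrt m)$.
\item[(c)] $M/\sqrt m\asymp\beta$. If $H\ge0$ depends only on $D$ and the first $n/2$ observations, then $\mean[H;S\ge-2]\lesssim\beta\,\te[H]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{expand} gives $M\lesssim M_*e^{-cm\kappa}$. As $\prob(S+N\ge0)\le e^2M$, equation \eqref{beta} yields \eqref{goal} when $\kappa\ge m^{-1/2}$. So assume $\kappa<m^{-1/2}$, which makes $\tau=o(1)$.

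By \eqref{mom}, $\var(\xi)=(1+o(1))a^2$ and $\mean[\xi^4]\lesssim a^2\tau^2$. From $\sin^2x\ge x^2-x^4/3$ it follows that $R(u)\ge cmu^2$ for $|u|\le c/\tau$. The function $e^{-c'R}$ is the characteristic function of a compound Poisson law. Its integral against a translate of the positive definite kernel $(1-\tau|u|/c)_+$ is therefore largest when the kernel is centered at 0. This proves (a).

The inequality of Esseen (1966) says that a random variable $Z$ lies in an interval of length $\ell$ with probability at most $C\ell\int_{|u|\le1/\ell}|\mean[e^{iuZ}]|$. Since $|f|^{n/2}\le e^{-R/4}$, this proves (b).

Now condition on $D$ and the first half of the data, and apply (b) to unit intervals. The result is
\[
\mean[H;S\ge-2]=M\,\te[He^{-S};S\ge-2]\lesssim Mm^{-1/2}\,\te[H].
\]
With $H=1$ this is $O(\beta e^{-cm\kappa})$, which proves \eqref{goal} for $m\kappa\ge C$. If $m\kappa<C$, Lemma~\ref{expand} gives $\phi(1)=\sqrt{1-a^2}\,(1+O(1/n))$. Then $M\asymp M_*$, and (c) follows.
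\end{proof}

\subsection{Low frequencies}

From now on $m\kappa\lesssim1$. By Lemma~\ref{expand},
\begin{equation}\label{diff}
|\phi(z)-\phi_*(z)|\lesssim a^2\sqrt\kappa\,(1/m+|u||z|^2)+a^2\kappa|z|^4 .
\end{equation}
Fix a small absolute constant $c_0$. For $|u|\le\min(2/h,\,c_0/\sqrt\kappa)$ and $0\le\theta\le1$, it follows that
\begin{equation}\label{damp}
\max\Big\{|f(u)|,\ \frac{|(1-\theta)\phi_*(z)+\theta\phi(z)|}{\sqrt{1-a^2}}\Big\}\le1-ca^2u^2+\frac Cn .
\end{equation}
In particular, the integral of $|\phi|^n$ times a fixed power of $|z|$ over this range is $O(\beta)$. Let
\[
U=\min(\pi/(2h),\,c_0/\sqrt\kappa)\asymp1/\tau,\qquad
A=\frac{a\lambda}{2(1-a^2)}\int_{I_*}\phi_*^n\,g'(hz)=O(a^3\beta).
\]

\begin{lemma}\label{low}
With all integrals over $|u|\le U$,
\[
\int\phi^n\,h\coth hz\le\beta(1-cm\kappa)-\gamma A,\qquad
\int\phi^nz\ge c\beta,\qquad
\int|\phi^n-\phi_*^n||z|^2\lesssim\beta\sqrt{m\kappa}.
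\]
\end{lemma}

\begin{proof}
The first two integrals are real by symmetry. Put $v=\sqrt m\,u$. Write $\phi/\sqrt{1-a^2}=\cos hu+x/n$ with $x=x_1+x_2$, where $x_1$ comes from $\gamma\Lambda$ and $x_2$ from $\Theta$. By Lemma~\ref{expand}, there are real numbers $p$ and $q$ with $p^2\lesssim m\kappa\asymp q$ such that
\[
x_1=ipv+O\big(\sqrt\kappa\,(1+|v|)^3\big),\qquad x_2=-q+O\big(\sqrt m\,\kappa\,(1+|v|)^5\big).
\]
With \eqref{damp}, this proves the third claim. For bounded $v$ it gives $\phi^n/M_*=e^{-v^2/2+ipv-q}+o(1)$. Hence $\int\phi^nz=\beta(e^{-q-p^2/2}+o(1))$, which proves the second.

For the first, Taylor's formula gives
\[
\frac{\phi^n}{M_*}-\cos^nhu-x_1\cos^{n-1}hu
=x_2\cos^{n-1}hu+\frac{n-1}n\,x^2\int_0^1(1-\theta)\Big(\cos hu+\frac{\theta x}n\Big)^{n-2}d\theta .
\]
By \eqref{damp}, the right side is $O(m\kappa(1+|v|)^{10}e^{-cv^2})$. For bounded $v$ it equals
\[
e^{-v^2/2}\big(e^{ipv-q}-1-ipv\big)+o(m\kappa).
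\]
The kernel $h\coth hz$ is bounded on $I_*$, and is $1+o(1)$ for bounded $v$. So the right side contributes $\beta(e^{-q-p^2/2}-1+o(m\kappa))\le-cm\kappa\beta$ to the first integral.

The integrals of the two subtracted terms can be extended to $I_*$ at cost $O(\kappa\beta)$, since any added $u$ has $|v|\ge c_0\sqrt{m/\kappa}$. They become $\beta$ and $\gamma\int_{I_*}n\phi_*^{n-1}\Lambda\,h\coth hz$. From $(1-a^2)\cosh hz=\phi_*+a\phi_*'/h$,
\[
n\phi_*^{n-1}\Lambda\,h\coth hz=\frac{\big(n\phi_*^n+(a/h)(\phi_*^n)'\big)\big(\lambda g(hz)-h\big)}{2(1-a^2)} .
\]
The part containing $n\phi_*^n$ integrates to 0 by \eqref{tune}. As $\phi_*$ vanishes at the ends of $I_*$, integration by parts shows that the other part integrates to $-A$.
\end{proof}

\subsection{High frequencies}

\begin{lemma}\label{coarse}
Let $R_0=\min\{R(u):2.3\le hu\le4.2\}$. Then
\[
\prob(S+N\ge0)\le\beta\big[1-c(m\kappa+a^2)+C\tau^2e^{-R_0/8}\big].
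\]
\end{lemma}

\begin{proof}
Start with a single pair, and let $d=\min(|Y-Y'|,1/a)$. This is within $b+b'$ of either 0 or 2. So \eqref{mom} and $\mean[d^2]\le2$ give
\begin{equation}\label{dmom}
\mean[d^4]\lesssim\tau^2/a^2,\qquad a^2\,\mean[d^2|d^2-4|]\lesssim\kappa+a\sqrt\kappa,\qquad\mean[d^2;|d-2|>1/4]\lesssim\kappa/\tau^2 .
\end{equation}
Let $\chi=\big|\lambda d-|\xi-\xi'|\big|$. Considering separately whether $|Y|$ and $|Y'|$ are both at most $1/(2a)$ shows that $\chi\lesssim a^3(1+b^3+b'^3)$. Also $\mean[b^3]\le(\mean[b^2]\mean[b^4])^{1/2}\lesssim\sqrt\kappa/a$. Hence $\mean[\chi]\lesssim a^2\tau$.

Since $\chi$ is bounded, $\mean[\chi^2]=o(a^2)$, and so $\mean[d^2]=2+o(1)$. Therefore $\te[d^2]\ge2e^{-2}-o(1)>1/4$. The event $G=\{Q\ge k/8\}$ occurs whenever $\sum_{j\le k}d_j^2\ge k/8$. By Chebyshev's inequality and the rule for choosing $D$,
\begin{equation}\label{pick}
\tp(G^c)\lesssim\tau^2/m,\qquad\te[H(D);G]\lesssim\mean[d^2H(d)]\quad\text{for every function }H\ge0 .
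\end{equation}
By Lemma~\ref{far}(c), the event $G^c$ contributes $O(\beta\tau^2/m)$ to $\prob(S+N\ge0)$. With $S_1=\xi_1+\cdots+\xi_{2k}$, Fourier inversion gives
\[
\prob(S+N\ge0,\,G)=M\int_{\mathbb R}\te\big[e^{iuS_1}L(\lambda Dz);G\big]\,\frac{f(u)^{n-2k}}z .
\]
This is valid because $S+N$ has no atoms and, as shown below, the integral converges absolutely.

First take $|u|\le U$. Since $|L'(\omega)|\lesssim|\omega|$ for $|\operatorname{Re}\omega|\le2$, it holds that $|L(\lambda Dz)-L(2\lambda z)|\lesssim a^2|z|^2|D^2-4|$. By \eqref{damp}, \eqref{dmom}, and \eqref{pick}, this part of the integral is
\[
\int_{|u|\le U}\phi^n\,\frac{L(2\lambda z)}z+O\big(\beta(\kappa+a\sqrt\kappa+\tau^2/m)\big).
\]
Expanding \eqref{L} at 0 gives
\[
L(2\lambda z)/z=h\coth hz-a^2z/\pi^2+O(a^4|z|^3).
\]
Note that $a\sqrt\kappa\le(m\kappa+a^2)/\sqrt m$ and $\gamma A=O(a^2\sqrt\kappa\,\beta)$. So by Lemma~\ref{low}, the range $|u|\le U$ contributes at most $\beta[1-c(m\kappa+a^2)]$.

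Now take $|u|>U$. For $|\operatorname{Re}\omega|\le2$, formula \eqref{L} implies
\[
|L(\omega)|\lesssim\frac{|\sinh(\omega/2)|^2}{|\omega|^2}+|\sinh(\omega/2)|\;\ind\big(\big||\operatorname{Im}\omega|-2\pi\big|\le1\big).
\]
Moreover, $|\sinh(\lambda dz/2)|^2\lesssim a^2d^2+\sin^2(u(\xi-\xi')/2)+|u|\chi$. Since $\tau|u|\ge c$, this gives
\[
\Xi(u):=\frac{\mean|\sinh(\lambda dz/2)|^2}{a^2u^2}\lesssim\frac{(1+R(u))\,\tau}{|u|}.
\]
When the indicator equals 1 at $\omega=\lambda dz$, then $d\lesssim1/(a|u|)$, and either $|d-2|>1/4$ or $2.3\le h|u|\le4.2$. Cauchy--Schwarz and \eqref{dmom} now yield
\[
\mean\big[d^2|L(\lambda dz)|\big]\lesssim\Xi(u)+\sqrt{\Xi(u)}\,\big(\sqrt\kappa/\tau+\ind(2.3\le h|u|\le4.2)\big).
\]
Also $|f|^{n-2k}\le e^{-R/4}$. Summing Lemma~\ref{far}(a) over intervals of length $1/\tau$ gives
\[
\int_{|u|>U}(1+R)e^{-R/8}|u|^{-p}\lesssim\tau^p/\sqrt m\qquad\text{for }p\in\{3/2,\,2\}.
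\]
So by \eqref{pick}, the range $|u|>U$ contributes $O(\beta(\tau^3+\tau\sqrt\kappa+\tau^2e^{-R_0/8}))$. Both $\tau^3$ and $\tau\sqrt\kappa$ are $o(m\kappa+a^2)$.
\end{proof}

\subsection{Laws close to a lattice}

Lemma~\ref{coarse} proves \eqref{goal} except when
\begin{equation}\label{near}
m\kappa\lesssim a^2\qquad\text{and}\qquad R_0\lesssim1 .
\end{equation}
Assume \eqref{near} from now on. Then $\sqrt\kappa=o(a)$, $\tau=(1+o(1))a$, and $U=\pi/(2h)$. Since $\mean|Y-s|\lesssim\sqrt\kappa/a$,
\begin{equation}\label{signs}
\prob(s=\pm1)=(1\mp a)/2+O(\sqrt\kappa/a).
\end{equation}

Among all translates of lattices $\Delta\mathbb Z$ with $1.4h\le\Delta\le2.8h$, choose one that minimizes the mean square distance to $\xi$ under $\tp$. Call the minimum $\zeta^2$. Write $\|x\|$ for the distance from $x$ to $\Delta\mathbb Z$, and put
\[
\nu^2=\te\big[\|S\|^2\big].
\]
This measures how far the values of $S$ are from a lattice that passes through the threshold 0. It will supply a second gain, in addition to $m\kappa$.

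\begin{lemma}\label{lattice}
It holds that $\zeta^2\lesssim\kappa$, $n\zeta^2\lesssim\nu^2\lesssim a^2$, and $|\Delta-2h|\lesssim\sqrt\kappa$. There are a constant $x_0$ and an odd integer valued $J$ such that $\xi=x_0+J\Delta/2+\eta$, where
\[
|\eta|\le\Delta/2,\qquad\te[\eta^2]=\zeta^2,\qquad\te[\eta]=\te[\eta J]=0,\qquad|J-s|\lesssim\min(b,b^2).
\]
Furthermore,
\begin{equation}\label{span}
\frac\Delta2-h=\frac{a\lambda\gamma}{2(1-a^2)}+O(\kappa/a).
\end{equation}
\end{lemma}

\begin{proof}
Comparison with $h+2h\mathbb Z$ gives $\zeta^2\lesssim\kappa$. By \eqref{mom} and \eqref{signs}, both $h$ and $-h$ are then within $O(\sqrt\kappa)$ of the chosen lattice. The allowed range of $\Delta$ forces the two nearby lattice points to be adjacent. So $\Delta=2h+O(\sqrt\kappa)$, and their midpoint $x_0$ is $O(\sqrt\kappa)$. Let $x_0+J\Delta/2$ be a lattice point nearest to $\xi$. The bound on $J-s$ follows from $|\xi-hs|\lesssim ab$. Since $\Delta$ is interior to its range, $(x_0,\Delta)$ is a local minimum of $(x,y)\mapsto\te[(\xi-x-Jy/2)^2]$. Hence $\te[\eta]=\te[\eta J]=0$.

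Conditioning on $\xi'$ in the formula for $R$ shows that $R(2\pi/\Delta')\ge cn\zeta^2/a^2$ for every $\Delta'\in[1.4h,2.8h]$. These frequencies include all those in the definition of $R_0$, so $n\zeta^2\lesssim a^2$. Then
\[
n\zeta^2/a^2\lesssim\min(1,R(2\pi/\Delta))\lesssim1-|f(2\pi/\Delta)|^n\le1-\te[\cos(2\pi S/\Delta)]\lesssim\nu^2/a^2 .
\]

For \eqref{span}, let $Z=\xi-x_0-s\Delta/2=\eta+(J-s)\Delta/2$. The two orthogonality relations and $\te|J-s|\lesssim\kappa/a^2$ give $\te[Z;s=\pm1]=O(\kappa/a)$. Since $|Z|\lesssim ab+\sqrt\kappa$ and $e^\xi=e^{hs}(1+O(ab))$, also $\mean[Z;s=\pm1]=O(\kappa/a)$.

For $|Y|\le1/a$ and fixed $s$, the difference $\xi-hs-\lambda V/2$ is a cubic in $Y$ with coefficients $O(a)$ and a double zero at $s$. So it is $O(\rho(Y)/a)$, and the same bound is clear for $|Y|>1/a$. Similarly $sV=Y^2-1+O(\rho(Y)/a^2)$, so $\mean[V;s=\pm1]=\gamma/2+O(\kappa/a^2)$. Combining these facts with \eqref{signs},
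\[
x_0\pm\Big(\frac\Delta2-h\Big)=\frac{\lambda\gamma}{2(1\mp a)}+O(\kappa/a).
\]
Subtracting the two equations gives \eqref{span}.
\end{proof}

Let $w=\lambda/h$, so that $0<1-w\lesssim a^2$. The next lemma replaces the random noise width by the fixed width $w\Delta$.

\begin{lemma}\label{replace}
$\prob(S+N\ge0)=\prob(S+w\Delta W\ge0)+o(m\kappa+\nu^2)\,\beta$.
\end{lemma}

\begin{proof}
Put $B=\lambda D$ and $B_0=w\Delta$. The difference to be bounded is $\mean[F(S/B)-F(S/B_0)]$.

For $D\notin[1,3]$ to occur, $G$ must hold, a pair with $d_j\notin[1,3]$ must be chosen, and fewer than $k/4$ of the other pairs can have differences in $[1,3]$. Each pair has its difference there with $\tp$-probability $1/2+o(1)$. By independence, \eqref{dmom}, and Chebyshev's inequality,
\[
\tp(D\notin[1,3])\lesssim(\kappa/a^2)(1/n)=\kappa/m .
\]
By Lemma~\ref{far}(c), this event contributes $O(\beta\kappa/m)$.

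If $d\in[1,3]$, then
\[
|\lambda d-B_0|\le|hd-\Delta|\lesssim\|hd\|\le|\eta|+|\eta'|+|\xi-hY|+|\xi'-hY'| .
\]
On $G^c$ it holds that $|B-B_0|\lesssim\sqrt\kappa$. So by \eqref{mom} and \eqref{pick}, the variable $H=|B-B_0|\,\ind(D\in[1,3])$ satisfies $\te[H^2]\lesssim\zeta^2+a^2\kappa$.

Next, $F'(x)\le2(1-|x|)_+$ and $B_0<\Delta$. Differentiating in the width shows that when $D\in[1,3]$,
\[
|F(S/B)-F(S/B_0)|\lesssim a^{-2}H\,(\|S\|+H)\,\ind(|S|\le3\lambda).
\]
Lemma~\ref{far}(b), applied to the second half of the data, gives $\te[H^2;|S|\le3\lambda]\lesssim(\zeta^2+a^2\kappa)a/\sqrt m$.

Let $Z_1$ and $Z_2$ be the sums of the $\eta_i$ over the two halves. Since $n$ is even, $S\equiv nx_0+Z_1+Z_2$ modulo $\Delta$. Here $\te[Z_i^2]\le n\zeta^2\lesssim\nu^2$, and therefore $\|nx_0\|\lesssim\nu$. So $\|S\|^2\lesssim\nu^2+Z_1^2+Z_2^2$. For each term, apply Lemma~\ref{far}(b) to a half of the data on which it does not depend. This gives $\te[\|S\|^2;|S|\le3\lambda]\lesssim\nu^2a/\sqrt m$.

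By Cauchy--Schwarz, the contribution of $D\in[1,3]$ is at most
\[
C\beta a^{-1}\big[(\zeta+a\sqrt\kappa)\,\nu+\zeta^2+a^2\kappa\big].
\]
This is $o(m\kappa+\nu^2)\beta$, because $\zeta/a\lesssim\nu/\sqrt m$ and $\nu\sqrt\kappa\le(m\kappa+\nu^2)/\sqrt m$.
\end{proof}

Now cut the frequency line into periods. Let $I=[-\pi/\Delta,\pi/\Delta]$ and $u_j=2\pi j/\Delta$, and define
\[
\Gamma_j(z)=\frac{L(w\Delta(z+iu_j))}{z+iu_j},\qquad\Omega(x)=\sum_{j\in\mathbb Z}e^{iu_jx}\int_I\phi^n\,\Gamma_j .
\]
The argument of $L$ differs from $2\pi ij$ by $w\Delta z+O(a^2|j|)$. By \eqref{L}, the zeros of $L$ at $2\pi ij$ are double for $|j|\ge2$. Those at $\pm2\pi i$ are simple, with $L'(\pm2\pi i)=\mp1/(4\pi i)$. So for $u\in I$,
\begin{equation}\label{Gam}
\Gamma_{\pm1}(z)=\frac{\Delta^2z}{8\pi^2}+O(a^3|z|^2),\qquad|\Gamma_j(z)|\lesssim\frac{a\min(1,\,a|z|+a^2|j|)^2}{|j|^5}\quad(|j|\ge2).
\end{equation}
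In particular $\sum_{|j|\ge2}j^2|\Gamma_j|\lesssim a^3|z|^2$. The function $\Omega$ is thus twice continuously differentiable. It is real and has period $\Delta$.

\begin{lemma}\label{periods}
$\prob(S+w\Delta W\ge0)=\te[\Omega(S)]+O(\beta\nu\sqrt\kappa)$.
\end{lemma}

\begin{proof}
By Fourier inversion, the probability minus $\te[\Omega(S)]$ is
\begin{equation}\label{err}
M\sum_{j\ne0}\int_I\big[f(u+u_j)^n-f(u)^nf(u_j)^n\big]\,\Gamma_j .
\end{equation}
As $e^{iu_j\xi}$ is a constant of modulus 1 times $e^{iu_j\eta}$,
\[
|f(u+u_j)-f(u)f(u_j)|=\big|\te\big[(e^{iu\xi}-f(u))(e^{iu_j\eta}-1)\big]\big|.
\]
Write $e^{iu_j\eta}-1=iu_j\eta+O(u_j^2\eta^2)$. Note that $e^{iu\xi}=\cos hu+iJ\sin hu+O(a|u|b)$. By the orthogonality in Lemma~\ref{lattice}, the linear term contributes $O(|ju|\zeta\sqrt\kappa/a)$. For the remainder, use $|e^{iu\xi}-f(u)|\lesssim a|u|(1+b)$ and $\te[\eta^2(1+b)]\lesssim\zeta\sqrt\kappa$. Altogether,
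\[
n|f(u+u_j)-f(u)f(u_j)|\lesssim j^2|u|\,\vartheta,\qquad\text{where }\vartheta=\nu\sqrt{m\kappa}/a^2\lesssim1 .
\]

Suppose $j^2\vartheta\le\sqrt m$. Then this bound and \eqref{damp} give $|f(u+u_j)|^{n-1}\lesssim e^{-cmu^2}$ on $I$. So the bracket in \eqref{err} is $O(j^2\vartheta|u|e^{-cmu^2})$. By \eqref{Gam}, these $j$ contribute $O(\beta a^2\vartheta/\sqrt m)$ in total.

Suppose instead $j^2\vartheta>\sqrt m$, which forces $|j|\ge2$. The function $\sqrt R$ is even and subadditive, and $R(u_j)\lesssim j^2n\zeta^2/a^2\lesssim j^2$. By \eqref{damp}, for $u\in I$,
\[
|z|^2\lesssim1+R(u)\lesssim j^2(1+R(u+u_j)).
\]
Hence $|\Gamma_j|\lesssim a^3|j|^{-3}(1+\min\{R(u),R(u+u_j)\})$. The bracket is at most $e^{-R(u+u_j)/2}+e^{-R(u)/2}$ in modulus. By Lemma~\ref{far}(a), the $j$th term of \eqref{err} is $O(\beta a^3|j|^{-3})$. These terms sum to $O(\beta a^3\vartheta/\sqrt m)$.

Since $a^2\vartheta/\sqrt m=\nu\sqrt\kappa$, the lemma follows.
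\end{proof}

The last lemma shows that moving away from a tie lowers the error probability. It is here that the term $\gamma A$ from Lemma~\ref{low} cancels.

\begin{lemma}\label{tie}
$\te[\Omega(S)]\le\beta[1-c(m\kappa+\nu^2)]$.
\end{lemma}

\begin{proof}
First, $I$ and $I_*$ are interchangeable. Their symmetric difference has length $O(\sqrt\kappa/a^2)$, and on it \eqref{diff} gives $|\phi|\lesssim\sqrt\kappa/a=o(1)$. The integral of $|\phi|^n$ over that set is therefore $O(M_*2^{-n}\kappa/a^3)$. This is $O(\kappa\beta)$, because $\sqrt m/a^3\le n^2$.

Let $|x|\le\Delta/2$. By \eqref{Gam} and the second claim of Lemma~\ref{low},
\begin{equation}\label{concave}
\Omega(x)-\Omega(0)-x\Omega'(0)=-\frac{\Delta^2}{4\pi^2}(1-\cos u_1x)\int_I\phi^nz+O(a\beta x^2)\le-c\beta x^2 .
\end{equation}
It remains to bound $\Omega(0)$ and $\Omega'(0)$. Poisson summation gives
\[
\sum_j\Gamma_j(z)e^{iu_jx}=\Delta\sum_{l\in\mathbb Z}F\Big(\frac{x+l\Delta}{w\Delta}\Big)e^{-z(x+l\Delta)} .
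\]
Recall that $w<1$, $F(0)=1/2$, and $F'(0)=1$. At $x=0$ the right side is $g(\Delta z/2)/z$, and its derivative is $1/w-g(\Delta z/2)$. Therefore
\[
\Omega(0)=\int_{I_*}\phi^n\,\frac{g(\Delta z/2)}z+O(\kappa\beta),\qquad
\Omega'(0)=\int_{I_*}\phi^n\Big(\frac h\lambda-g(\Delta z/2)\Big)+O(\kappa\beta).
\]

In the second integral, replacing $\Delta/2$ by $h$ costs $O(a\sqrt\kappa\,\beta)$. The factor $h/\lambda-g(hz)$ is $O(a^2|z|^2)$, so by Lemma~\ref{low}, replacing $\phi$ by $\phi_*$ then costs $O(a^2\sqrt{m\kappa}\,\beta)$. What is left is 0 by \eqref{tune}. Hence
\[
|\Omega'(0)|\lesssim a\sqrt{m\kappa}\,\beta .
\]

In the first integral,
\[
g(\Delta z/2)/z=h\coth hz+(\Delta/2-h)\,g'(hz)+O(\kappa|z|),
\]
and $|g'(hz)|\lesssim a|z|$. By \eqref{span} and the third claim of Lemma~\ref{low}, the middle term contributes $\gamma A+O((\kappa+a\sqrt m\,\kappa)\beta)$. Adding the first claim of Lemma~\ref{low} gives
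\[
\Omega(0)\le\beta(1-cm\kappa).
\]

Apply \eqref{concave} to $S$ reduced modulo $\Delta$, and take expectations. The result is
\[
\te[\Omega(S)]\le\beta\big[1-cm\kappa+Ca\nu\sqrt{m\kappa}-c\nu^2\big].
\]
Since $a=o(1)$, the cross term is absorbed by the other two.
\end{proof}

Lemmas~\ref{replace}, \ref{periods}, and \ref{tie} establish \eqref{goal} in the remaining case \eqref{near}. The proof of Theorem~2 is complete.

\section{Proof of Theorem 3}

\begin{proof}
Let $Z$ be standard normal, and set $\delta_0=\prob(Z\ge K)$. For $t>0$ the function $x\mapsto\prob(Z\ge t\sqrt x)$ is convex, so Jensen's inequality gives $\prob(T_n\ge t)\ge\prob(Z\ge t)$. Hence $t_0=\epsilon\sqrt{n_0}/\sigma$ is at least $K$. The assumption on $\epsilon$ says that $t_0\le\sqrt{n_0}/K$. By Theorem~2, $n_0$ samples are enough.

By Theorem~1 and the definition of $n_0$, no estimator that uses $n_0-2$ samples has risk at most $\delta$. An estimator may ignore observations, so no smaller sample size works either.
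\end{proof}

\section*{References}

Catoni, O. 2012. ``Challenging the Empirical Mean and Empirical Variance: A Deviation Study.'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48: 1148--85.

Catoni, O., and I. Giulini. 2017. ``Dimension-Free PAC-Bayesian Bounds for Matrices, Vectors, and Linear Least Squares Regression.'' arXiv:1712.02747.

Esseen, C. G. 1966. ``On the Kolmogorov--Rogozin Inequality for the Concentration Function.'' \emph{Z. Wahrsch. Verw. Gebiete} 5: 210--16.

Goldstein, L., and G. Reinert. 1997. ``Stein's Method and the Zero Bias Transformation with Application to Simple Random Sampling.'' \emph{Ann. Appl. Probab.} 7: 935--52.

Huber, M. 2017. ``An Optimal $(\epsilon,\delta)$-Approximation Scheme for the Mean of Random Variables with Bounded Relative Variance.'' arXiv:1706.01478.

Huber, M. 2019. ``Halving the Bounds for the Markov, Chebyshev, and Chernoff Inequalities Using Smoothing.'' \emph{American Mathematical Monthly} 126: 915--27.

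Huber, M. 2021. ``Tail Inequalities for Restricted Classes of Discrete Random Variables.'' arXiv:2101.03452.

Huber, P. J. 1968. ``Robust Confidence Limits.'' \emph{Z. Wahrsch. Verw. Gebiete} 10: 269--78.

Lee, J. C. H., and P. Valiant. 2020. ``Optimal Sub-Gaussian Mean Estimation in $\mathbb R$.'' arXiv:2011.08384.

Nishiyama, T. 2020. ``A Tight Lower Bound for the Hellinger Distance with Given Means and Variances.'' arXiv:2010.13548.

Ramdas, A., and D. Martinez-Taboada. 2026. ``Gaussian-Efficient Nonasymptotic Confidence Sets for Unbounded Means.'' arXiv:2610.42058.

van Parys, B. P. G., and B. Zwart. 2026. ``Optimal Estimators for Heavy-Tailed Mean Estimation via Convex Analysis.'' arXiv:2606.27899.

\end{document}
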